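# Coordinating teams of any size in Stackelberg Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work concerns a Stackelberg Security Game in which each patrol is staffed by a connected set of precincts whose capabilities add up to a common requirement $d$. Pairs of precincts can be handled exactly with the matching polytope, but the game is NP-hard once three precincts are needed. We prove that a generalization of the blossom inequalities describes the achievable coverage vectors within a factor of 3, for every graph, all capabilities and every $d$. The proof gives polynomial time 3-approximations for the defender's best response and for her gain in zero-sum games with any number of attacker types. When $d$ is part of the input, no factor below 2 is possible unless P = NP. If our teams only need capability $h\le d$, the factor falls to $1+2h/d$. We also give a sampling method, and a flow formulation of linear size that is accurate within a factor of 15.

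*Keywords:* OR in Defence, Stackelberg Games, Approximation Algorithms, Blossom Inequalities

## 1. Introduction

This article is about patrols that no precinct can staff on its own. Bucarey, Casorrán, Labbé, Ordóñez and Figueroa [1] model a border on which two adjacent precincts share each patrol, and they formulate the resulting Stackelberg Security Game (SSG) through matchings. They leave for future work patrols that combine more than two resources, resources with different capabilities, and time schedules. We show that when teams are connected sets of precincts, the first two features cost only a constant factor, however large the teams are. A basic form of the third can be added at a small further cost.

### 1.1. Motivational Example

Consider a $d\times d$ grid of precincts with one officer each. There is an outpost in every precinct of the top row, and a patrol needs $d$ officers from a connected area. The top row can staff the leftmost outpost, but then no other outpost can be staffed. The $d$ columns, in contrast, staff all of them.

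One team can therefore obstruct $d$ others, and the usual packing arguments lose a factor that grows with $d$. In the grid the remedy is to keep the outpost and move its team to the first column. We prove that such a remedy exists in every graph and can be computed. Any $q$ teams can be rerouted so that they obstruct at most $3q$ teams of any other deployment.

### 1.2. Problem statement

Let $G=(V,E)$ be an undirected graph of precincts, where precinct $v$ has an integer *capability* $s_v\ge 0$. Each target $j\in J$ lies in a precinct called its *host*, and $J(W)$ denotes the targets hosted in $W\subseteq V$. For a vector $x$ and a set $W$ we write $x(W)=\sum_{v\in W}x_v$. A set of precincts is connected if it induces a connected subgraph.

A *$d$-team* for $j$ is a connected set $T$ that contains the host of $j$ and has $s(T)\ge d$. A pure strategy of the defender protects at most $m$ targets with pairwise disjoint $d$-teams, one per target. All numbers are given in binary. With $s\equiv1$ and $d=2$ this is the game of [1], except that the defender may use fewer than $m$ patrols.

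In the *best response problem* we are given weights $w\in\mathbb{Q}^J_{\ge0}$ and seek a pure strategy whose protected targets have maximum weight.

### 1.3. Literature Review

Coverage variables for SSG were introduced in [13]. The effect of the defender's strategy set on complexity is studied in [16], and Xu [20] shows that the best response problem governs it. The formulation of [1] rests on Edmonds' blossom inequalities [8]. No tractable exact analogue can be expected for larger teams, since partitioning a graph into connected triples is NP-complete [14].

For $s\equiv1$ and fixed $d$, teams can be treated as sets in weighted $d$-set packing. The ratios known for that problem are linear in $d$, for instance $d/4+o(d)$ in [19], and $\Omega(d/\log d)$ is unavoidable unless P = NP [12]. This lower bound applies to our game if every member of a team must be *adjacent* to the host: represent elements by precincts of capability 1 and sets by hosts of capability 0. Packing connected districts that balance two vertex weights is also hard to approximate, within $n^{1/2-\delta}$ [6].

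The closest earlier result is due to Casel et al. [3]. They give a 3-approximation for the number of disjoint connected sets of weight at least $d$. This is the case of our best response problem in which every precinct hosts a target, all weights are equal and $m$ is not binding. Their method does not control which targets are protected, and that control is what an SSG requires. We know of no earlier ratio independent of $d$ for prescribed or weighted targets.

Several of our tools have antecedents. Contracting vertices into the sinks of a fractional flow comes from Chen et al. [4], who bound the loads of the sinks from above. Matching the sinks to distinct neighbors and shifting load around a cycle is a device of Hajiaghayi et al. [11]. The growth process of Lemma 2 is in the spirit of Pym's linkage theorem [17] and of stable flows [9]. The analysis of the greedy rule follows [15], and the passage from approximation to sampling follows [2].

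### 1.4. Contributions

Fix integers $1\le h\le d$ and put

$$\alpha=1+\frac{2h}{d}.$$

Our main result is a polynomial time algorithm that uses $h$-teams and attains $1/\alpha$ of the best response value for $d$-teams (Theorem 2). For $h=d$ it is a 3-approximation. It rests on the rerouting statement announced above (Theorem 1).

The algorithm certifies its output with generalized blossom inequalities. These therefore describe the coverage polytope within a factor of 3 and yield an approximate Tutte–Berge formula for rooted teams of any size (Theorem 4). A flow formulation of linear size is accurate within a factor of 15 (Theorem 5).

For zero-sum games with any number of attacker types, we obtain $1/\alpha$ of the optimal gain over leaving all targets unprotected. For general payoffs and a fixed number of types, we do at least as well as the Strong Stackelberg Equilibrium (SSE) of the game in which each team succeeds with probability $1/\alpha$ (Theorem 7).

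For $h=d$, factors below 2 are NP-hard, and with general payoffs no multiplicative guarantee is possible (Theorem 3). We do not close the gap between 2 and 3.

### 1.5. Structure of the Article

Section 2 formulates the game. Section 3 contains the algorithms and the complexity results. Section 4 compares the formulations with the true coverage polytope, and Section 5 turns their solutions into mixed strategies. Section 6 treats schedules and target-dependent requirements, and Section 7 concludes. Two lemmas on flows are proved in the appendices.

## 2. Problem Formulations

### 2.1. The game in coverage variables

Let $\mathcal I_d$ be the family of sets of targets that a pure strategy can protect with $d$-teams. Let $\mathcal C_d\subseteq\mathbb R^J$ be the convex hull of their incidence vectors. The family $\mathcal I_d$ is closed under taking subsets, and $\mathcal C_d$ is the set of coverage vectors of mixed strategies.

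An attacker of type $k\in K$ appears with probability $\pi^k$. If he attacks a target $j$ that is covered with probability $x$, the defender and the attacker receive, in the notation of [1],

$$D^k_j(x)=xD^k(j|p)+(1-x)D^k(j|u),\qquad A^k_j(x)=xA^k(j|p)+(1-x)A^k(j|u).$$

Each type attacks a best target and breaks ties in favor of the defender. We write $U(c)$ for the defender's resulting expected utility under coverage $c$. The SSE value is $\max_{c\in\mathcal C_d}U(c)$, and the *gain* of $c$ is $U(c)-U(0)$. The game is zero-sum if $A^k_j=-D^k_j$ for all $j$ and $k$.

### 2.2. Blossom inequalities for teams

A *cut* is a pair $(Y,Z)$ of sets of precincts in which $Z$ is a union of components of $G-Y$. Define

$$b(Y,Z)=|Y|+\sum_{H\text{ component of }G[Z]}\left\lfloor \frac{s(H)}{d}\right\rfloor .$$

Let $\mathcal B_d$ be the set of vectors $c\ge0$ that satisfy

$$c(J)\le m,\tag{2.1}$$

$$c(J(Y\cup Z))\le b(Y,Z)\qquad\text{for every cut }(Y,Z).\tag{2.2}$$

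A connected set that meets $Y\cup Z$ either contains a vertex of $Y$ or lies within a component of $G[Z]$. Hence at most $b(Y,Z)$ disjoint $d$-teams meet $Y\cup Z$, and $\mathcal C_d\subseteq\mathcal B_d$. For $s\equiv1$, $d=2$ and $Y\cup Z=V$, the number $b(Y,Z)$ is the Tutte–Berge bound on the size of a matching.

With a large constant $M$, the counterpart of formulation (BP) of [1] is

$$\begin{aligned}
\text{(TEAM)}\quad\max\ &\sum_{k\in K}\pi^kf^k\\
\text{s.t. }\ &c\in\mathcal B_d,\\
&x^k\in\{0,1\}^J,\quad x^k(J)=1&&\forall k\in K,\\
&f^k\le D^k_j(c_j/\alpha)+M(1-x^k_j)&&\forall j\in J,\ k\in K,\\
&0\le e^k-A^k_j(c_j/\alpha)\le M(1-x^k_j)&&\forall j\in J,\ k\in K.
\end{aligned}$$

Its value is $\max_{c\in\mathcal B_d}U(c/\alpha)$. We will show that $c/\alpha$ can be implemented with $h$-teams for every feasible solution.

## 3. Algorithms

In Sections 3.1 and 3.2, $d$ and $h$ are arbitrary positive integers.

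A *flow* is a family of oriented simple paths of $G$ with nonnegative values. A path may consist of one vertex. For every $v\in V$ we require:

- **(F1)** the paths that start at $v$ have total value at most $s_v$;
- **(F2)** the paths that contain $v$ have total value at most $d$.

These are ordinary network flows with vertex capacities. A path may be split into copies that share its value, and replacing a path by an initial segment preserves (F1) and (F2).

Let $a(v)$ be the total value of the paths that end at $v$. If $(Y,Z)$ is a cut, every path ending in $Y\cup Z$ starts in $Z$ or contains a vertex of $Y$. Therefore

$$a(Y\cup Z)\le d|Y|+s(Z).\tag{3.1}$$

The cut is *tight* if equality holds.

### 3.1. Retrieving teams from flows

Let $Q_0,\dots,Q_q$ be disjoint nonempty connected sets, called *seeds*. A *supply* is a flow that avoids the seeds, with each path assigned to a seed adjacent to its last vertex. Let $g_i$ be the total value assigned to $Q_i$.

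The next lemma converts a supply into teams. Every seed but one needs a surplus of $d$. The proof is in Appendix A.

**Lemma 1.** *Let $L\subseteq\{0,\dots,q\}$. Suppose that a supply satisfies $s(Q_i)+g_i\ge h+d$ for all $i\in L\setminus\{0\}$, and $s(Q_0)+g_0\ge h$ if $0\in L$. Then the seeds can be enlarged in polynomial time to disjoint connected sets with $s(Q_i)\ge h$ for all $i\in L$.*

### 3.2. Making room for a new team

Let $T_1,\dots,T_q$ be disjoint connected sets with roots $r_i\in T_i$. Order each $T_i$, starting from $r_i$, so that all its initial segments are connected.

Given initial segments $P_i\subseteq T_i$, let $P=\bigcup_iP_i$. Call $i$ *finished* if $P_i=T_i$, and in that case put $P_i^+=P_i$. If $i$ is unfinished, let $u_i$ be the first vertex of $T_i\setminus P_i$ and put $P_i^+=P_i\cup\{u_i\}$.

We let each team keep a longer and longer segment until it is finished or has intercepted enough flow to do without its remaining vertices. Appendix B shows that this can be done while no further flow can reach $P$.

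**Lemma 2.** *In polynomial time one can find initial segments $P_i$, a flow and a cut $(Y,Z)$ such that:*

*(a) every path ends in some $P_i^+$, and only its last vertex can belong to $P$;*

*(b) $a(P_i^+)\le d+2h$ for every $i$;*

*(c) the cut is tight and $P\subseteq Y\cup Z$;*

*(d) $a(P_i^+)=d+2h$ for every unfinished $i$.*

**Theorem 1.** *Let $P$ and $(Y,Z)$ be given by Lemma 2. Then $P$ contains $r_1,\dots,r_q$ and*

$$d|Y|+s(Z)\le(d+2h)\,q.\tag{3.2}$$

*Moreover, given any connected set $T_0\subseteq V\setminus P$ and any $r_0\in T_0$, one can find in polynomial time disjoint connected sets $T'_0,\dots,T'_q$ with*

$$r_i\in T_i'\quad\text{and}\quad s(T_i')\ge\min\{h,s(T_i)\}\qquad (i=0,\dots,q).$$

*Proof.* If $i$ is unfinished, then $a(P_i^+)>d\ge a(u_i)$, so $P_i$ is nonempty. Hence $r_i\in P_i$ for all $i\ge1$. Inequality (3.2) follows from (a), (b) and (c).

Order $T_0$ as $v_1=r_0,v_2,\dots,v_p$ with connected initial segments. Attach to $r_0$ an auxiliary leaf $v_0$ of capability 0. Let $\varphi_\ell$ be the total value of the paths that meet $\{v_0,\dots,v_\ell\}$, so that $\varphi_0=0$. Let $\ell$ be the largest index with $\varphi_\ell\le h$. The seeds are

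$$Q_0=\{v_0,\dots,v_\ell\},\qquad Q_i=P_i\quad(i\ge1).$$

Let $L$ consist of the unfinished indices, together with $0$ if $\ell<p$. We distribute the paths as follows.

- If $\ell=p$, discard the paths that meet $Q_0$.
- If $\ell<p$, cut every path that meets $Q_0$ at its first vertex in $Q_0$. The paths that contain $v_{\ell+1}$ and avoid $Q_0$ have value $\varphi_{\ell+1}-\varphi_\ell>h-\varphi_\ell$. Take exactly $h-\varphi_\ell$ of that value and cut it at $v_{\ell+1}$. Assign all the cut paths, of total value $h$, to $Q_0$.
- Assign each remaining path to the seed $Q_i$ for which it ends in $P_i^+$.

The first two rules remove a total value of at most $h$. By (d), every unfinished $i$ is therefore assigned at least $d+h$.

By (a) and $T_0\cap P=\emptyset$, only the last vertex of an assigned path can lie in a seed, and then it lies in the seed to which the path is assigned. Otherwise the last vertex is $v_{\ell+1}$ or $u_i$, and it is adjacent to that seed.

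Delete the one-vertex paths inside the seeds. By (F1), the value deleted from $Q_i$ is at most $s(Q_i)$. Remove the last vertex from every other path that ends in a seed. The result is a supply that satisfies the hypothesis of Lemma 1.

After that lemma is applied, the seeds indexed by $L$ have capability at least $h$. Every other seed contains the whole of its $T_i$. The enlarged $Q_0$ contains $r_0$: this is clear if $\ell\ge1$, and if $\ell=0$ the set is connected, contains $v_0$ and has positive capability. Deleting the leaf $v_0$ gives the required sets. □

### 3.3. Choosing the targets

From now on $h\le d$, unless stated otherwise.

**Algorithm 1.** *Best response for weights $w\ge0$.* Start with $q=0$, no teams and $S=\emptyset$.

**Step 1.** If $q=m$, stop. Otherwise apply Lemma 2 to the current teams, rooted at the hosts of their targets. Call a target *free* if its host lies in a component of $G-P$ of capability at least $h$. Let $N_q$ be the set of targets that are not free.

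**Step 2.** If no target is free, stop. Otherwise let $j_{q+1}$ be a free target of maximum weight, let $r_0$ be its host, and let $T_0$ be the component of $G-P$ that contains $r_0$.

**Step 3.** Replace the teams by the sets $T'_0,\dots,T'_q$ of Theorem 1. Add $j_{q+1}$ to $S$, increase $q$ by one and return to Step 1.

By Theorem 1, the algorithm maintains disjoint $h$-teams for the targets in $S$. It stops after at most $|V|$ additions.

**Lemma 3.** *Let $\gamma\ge1$, and let $c\ge0$ satisfy (2.1). If $c(N_q)\le\gamma q$ for every set $N_q$ computed by Algorithm 1, then $w^\top c\le\gamma\,w(S)$.*

*Proof.* For $t\ge0$ let $R_t=\{j:w_j>t\}$. Let $q$ be the least index such that $q=|S|$ or $w_{j_{q+1}}\le t$. Then $j_1,\dots,j_q\in R_t$, so $|S\cap R_t|\ge q$.

If $q=m$, then $c(R_t)\le q$ by (2.1). Otherwise Step 2 shows that no target of $R_t$ is free at stage $q$, so $c(R_t)\le c(N_q)\le\gamma q$. In both cases $c(R_t)\le\gamma|S\cap R_t|$. Integrating over $t$ gives the claim. □

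**Theorem 2.** *Algorithm 1 runs in polynomial time. It finds a set $S\in\mathcal I_h$, with its teams, and a list of inequalities from (2.1)–(2.2) such that every $c\ge0$ satisfying the list has*

$$w^\top c\le\alpha\,w(S).$$

*In particular, for $h=d$ it is a 3-approximation for the best response problem.*

*Proof.* Consider stage $q$, with its set $P$ and cut $(Y,Z)$. Let $W$ be the union of $Z$ and all components of $G-Y$ that have capability less than $h$. Then $(Y,W)$ is a cut.

Let $j\in N_q$ have its host outside $Y\cup Z$. The component of $G-Y$ containing the host is disjoint from $Y\cup Z$, and hence from $P$. It thus lies within the host's component of $G-P$, whose capability is less than $h$. So the host belongs to $W$.

The components added to $Z$ contribute nothing to $b(Y,W)$, because $h\le d$. With (3.2) we obtain

$$N_q\subseteq J(Y\cup W),\qquad b(Y,W)\le|Y|+\frac{s(Z)}{d}\le\alpha q.\tag{3.3}$$

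The list consists of (2.1) and, for each stage, inequality (2.2) for $(Y,W)$. Lemma 3 now applies with $\gamma=\alpha$. The last claim follows from $\mathcal C_d\subseteq\mathcal B_d$. □

### 3.4. Complexity Results

We use the result of Dyer and Frieze [7] that it is NP-complete to decide whether an $n$-vertex graph can be partitioned into two connected sets of size $n/2$.

**Theorem 3.** *Suppose P ≠ NP. Let $s\equiv1$ and $m=2$, let there be one attacker type, and let $d$ be part of the input. Then no polynomial time algorithm that uses $d$-teams approximates*

*(i) the best response value, or the optimal gain in zero-sum games, within a factor smaller than 2;*

*(ii) the SSE value for general nonnegative payoffs within any finite factor.*

*Proof.* Take the graph of the partition problem, with $n\ge4$ even. Put $d=n/2$ and place one target in each precinct. Two targets can be protected at once exactly when the partition exists. This proves the claim on best responses.

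If the partition exists, choosing a uniformly random target in each part gives every target coverage $2/n$. Otherwise $c(J)\le1$ for all $c\in\mathcal C_d$, so some target has coverage at most $1/n$. In the zero-sum game with $D(j|p)=1$ and $D(j|u)=0$, the gain is $\min_jc_j$. This proves (i).

For (ii), add an isolated precinct with a target $j_0$ that is always worth $1-2/n$ to the attacker. The other targets give him 1 if unprotected and 0 if protected. The defender receives 1 if $j_0$ is attacked and 0 otherwise. The attacker chooses $j_0$ exactly when all other targets have coverage at least $2/n$. So the SSE value is 1 if the partition exists and 0 if it does not. □

## 4. Approximate Equivalence of the Formulations

For $R\subseteq V$, let $\nu(R)$ be the largest number of disjoint connected sets that have capability at least $d$ and meet $R$. Let $\tau(R)$ be the minimum of $b(Y,Z)$ over the cuts with $R\subseteq Y\cup Z$.

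**Theorem 4.** *We have $\frac1\alpha\mathcal B_d\subseteq\mathcal C_h$. In particular,*

$$\tfrac13\mathcal B_d\subseteq\mathcal C_d\subseteq\mathcal B_d.$$

*Moreover, $\nu(R)\le\tau(R)\le3\nu(R)$ for every $R\subseteq V$. In neither statement can 3 be replaced by a constant smaller than 2.*

*Proof.* Suppose that $c\in\mathcal B_d$ and $c/\alpha\notin\mathcal C_h$. Then some rational $w$ has $w^\top c/\alpha>w(S)$ for all $S\in\mathcal I_h$. Since $c\ge0$ and $\mathcal I_h$ is closed under taking subsets, the positive part of $w$ has the same property. This contradicts Theorem 2.

The inequality $\nu(R)\le\tau(R)$ was shown in Section 2.2. For the other one, place a target in each precinct of $R$ and run Algorithm 1 with $h=d$ and $m=|R|+1$. It stops at a stage $q\le\nu(R)$ where no target is free, and (3.3) gives $\tau(R)\le3q$.

Finally, take a triangle with $s\equiv2$, $d=3$, $m=2$ and one target per precinct. Then $\nu(V)=1$ and $\tau(V)=2$. The vector $(2/3,2/3,2/3)$ lies in $\mathcal B_d$, whereas $c(J)\le1$ on $\mathcal C_d$. □

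The system (2.2) has exponential size, and exact descriptions of polynomial size do not exist even for pairs. To see this, replace each edge $uv$ of $K_n$, with $n$ even, by a path $u,x,y,v$, and place one target at each new vertex. Let $s\equiv1$, $d=2$ and $m=|V|/2$. On the face $c(J)=m$ of $\mathcal C_2$, the quantities $c_x+c_y-1$ range over the perfect matching polytope of $K_n$. Every extended formulation of that polytope has size $2^{\Omega(n)}$ [18].

A constant factor removes this obstacle.

**Theorem 5.** *In polynomial time one can construct a linear system with $O(|V|+|E|+|J|)$ variables and constraints whose projection $\mathcal F$ onto $\mathbb R^J$ satisfies*

$$\tfrac1{15}\mathcal F\subseteq\mathcal C_d\subseteq\mathcal F.$$

*Proof.* Put $h=d$. Ignoring the targets and the bound $m$, apply Theorem 1 repeatedly until every component of $G-P$ has capability less than $d$. This leaves disjoint connected sets $F_1,\dots,F_p$ of capability at least $d$. Lemma 2 provides a flow $\Phi$ and a tight cut $(Y_0,Z_0)$ for them. Every connected set of capability at least $d$ meets $P$, so it meets $Y_0$ or lies in $Z_0$.

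Define $s'_v=d$ on $Y_0$, $s'_v=s_v$ on $Z_0$, and $s'_v=0$ elsewhere. Let $\mathcal F$ consist of the vectors $c\ge0$ that satisfy (2.1) and admit a flow, with $s'$ in place of $s$ in (F1), such that

$$a(v)=d\cdot c(J(\{v\}))\qquad\forall v\in V.$$

In arc variables this system has the stated size. Every $d$-team $T$ has $s'(T)\ge d$, so it can send $d$ units to its host along a spanning tree of $G[T]$. Hence $\mathcal C_d\subseteq\mathcal F$.

Now let $c\in\mathcal F$, and run Algorithm 1 with any weights $w\ge0$. At stage $q$, let $Y$, $Z$ and $W$ be as in (3.3). Applying (3.1) to $s'$ and the cut $(Y,W)$ gives

$$d\cdot c(N_q)\le d|Y|+s'(W).\tag{4.1}$$

To bound $s'(W)$, consider the paths of $\Phi$ that end in $Y_0\cup Z_0$. Charge such a path to its first vertex if that lies in $Z_0$, and otherwise to a vertex of $Y_0$ on it. Each vertex $v$ is charged at most $s'_v$, and by tightness exactly $s'_v$. So the paths of $\Phi$ that meet $W$ have total value at least $s'(W)$.

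Among these paths, the ones that meet $Y$ have value at most $d|Y|$. The others stay in $W$, and so they end in sets $F_i$ that meet $W$. By (3.3) there are at most $b(Y,W)\le3q$ such sets, and by Lemma 2(b) each receives at most $3d$. Thus $s'(W)\le d|Y|+9dq$.

Since $|Y|\le3q$, inequality (4.1) gives $c(N_q)\le2|Y|+9q\le15q$. By Lemma 3, $w^\top c\le15\,w(S)$. The separation argument in the proof of Theorem 4 now shows that $c/15\in\mathcal C_d$. □

## 5. Sampling a strategy

We use the ellipsoid method in the following form [10]. Suppose that an oracle, given a rational point, returns a violated inequality from a fixed system whose inequalities have polynomial encoding length, or accepts the point. Then polynomially many calls either reach an accepted point or produce inequalities with no common solution.

### 5.1. Decomposing a coverage vector

**Theorem 6.** *Given a rational vector $c\ge0$, one can find in polynomial time either an inequality of (2.1)–(2.2) violated by $c$, or a mixed strategy with coverage exactly $c/\alpha$ that uses $h$-teams and at most $2|J|+1$ pure strategies.*

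*Proof.* Apply the ellipsoid method to the following system in the variables $(w,z)$:

$$w\ge0,\qquad w^\top c/\alpha\ge z+1,\qquad w(S)\le z\quad\forall S\in\mathcal I_h.$$

If a point satisfies the first two conditions, run Algorithm 1 with weights $w$. If $c$ violates an inequality on the resulting list, output that inequality and stop. Otherwise Theorem 2 gives $w(S)\ge w^\top c/\alpha>z$, which is a violated constraint.

No point is ever accepted. So, unless we stop early, we obtain a family $\mathcal S\subseteq\mathcal I_h$ of polynomial size, with known teams, for which the system is infeasible. By scaling, there is no pair $(w,z)$ with $w\ge0$ and $w^\top c/\alpha>z\ge w(S)$ for all $S\in\mathcal S$. By Farkas' lemma, some convex combination of the incidence vectors of $\mathcal S$ dominates $c/\alpha$.

Compute a basic such combination, which uses at most $|J|+1$ sets. For each target in turn, remove it from enough of the sets to bring its coverage down to $c_j/\alpha$. This splits at most one set per target. □

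### 5.2. Guarantees for the defender

Note that $\max_{c\in\mathcal C_d}U(c/\alpha)$ is the SSE value of the game in which a deployed $d$-team protects its target only with probability $1/\alpha$.

**Theorem 7.** *Suppose that the number of attacker types is fixed or that the game is zero-sum. In polynomial time one can compute a mixed strategy, using $h$-teams, whose coverage $\bar c$ satisfies*

$$U(\bar c)\ge\max_{c\in\mathcal C_d}U(c/\alpha).\tag{5.1}$$

*In the zero-sum case it also satisfies*

$$U(\bar c)-U(0)\ge\frac1\alpha\Big(\max_{c\in\mathcal C_d}U(c)-U(0)\Big).$$

*Proof.* We first solve an auxiliary problem. Let $\Omega$ be an explicitly given rational polytope whose variables include $c\in[0,1]^J$. Let $\gamma^*$ be the maximum of a linear objective over the points of $\Omega$ with $c\in\mathcal B_d$. We want a point of $\Omega$ of value at least $\gamma^*$, together with a mixed strategy of coverage $c/\alpha$.

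For a rational $\gamma$, run the ellipsoid method on the points of $\Omega$ that have $c\in\mathcal B_d$ and value at least $\gamma$. Test the explicit constraints first, then call Theorem 6, and accept as soon as it returns a mixed strategy. A run that accepts nothing proves that there is no such point. Hence the run succeeds whenever $\gamma\le\gamma^*$.

If the run fails at a trivial lower bound on the objective, the auxiliary problem is infeasible. Otherwise, bisection gives a successful value $\gamma_1$ and an unsuccessful value $\gamma_2>\gamma^*$. A finite $\gamma^*$ has a denominator of polynomially many bits. We can make $[\gamma_1,\gamma_2]$ so short that it contains at most one rational with such a denominator. If it contains one, we find it by continued fractions and try it as well. The best successful run has value at least $\gamma^*$.

For a fixed number of types, enumerate as in [5] the $|J|^{|K|}$ choices of one target per type. For each choice, let $\Omega$ express that these targets are best responses to $c/\alpha$, and let the objective be the defender's resulting utility. The best strategy found satisfies (5.1), because $\mathcal C_d\subseteq\mathcal B_d$ and ties favor the defender.

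In the zero-sum case, $U(c)=\sum_k\pi^k\min_jD^k_j(c_j)$. One auxiliary problem suffices, with bounded variables $f^k\le D^k_j(c_j/\alpha)$ and objective $\sum_k\pi^kf^k$. Finally, $U$ is concave, so $U(c/\alpha)\ge\frac1\alpha U(c)+(1-\frac1\alpha)U(0)$. This gives the last claim. □

For general payoffs and arbitrarily many types, an optimal solution $c$ of (TEAM) gives (5.1) with $\bar c=c/\alpha$. Theorem 6 implements it, although solving (TEAM) may take exponential time.

## 6. Schedules and target-dependent requirements

Suppose that each precinct serves at most once per week and that each night has its own limit on the number of patrols. Take as targets the pairs (outpost, night). The teams must still be disjoint, and the nightly limits define a partition matroid on the targets.

**Theorem 8.** *(i) Replace the bound $m$ by the requirement that the protected targets be independent in a matroid given by an oracle, and replace (2.1) by its rank inequalities. Then Theorems 2, 6 and 7 hold with $\alpha+1$ in place of $\alpha$. For $h=d$ the factor is 4.*

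*(ii) Keep the bound $m$, let target $j$ require capability $d_j\ge1$, and put $\Delta=\max_jd_j/\min_jd_j$. Then the best response problem can be approximated in polynomial time within*

$$\min\{1+2\Delta,\ 5(1+\lfloor\log_2\Delta\rfloor)\}.$$

*Proof.* (i) In Algorithm 1, drop the test $q=m$ and call a target free only if, in addition, it lies outside the span of the current set $S$. Add to the list the rank inequality of that span, whose right-hand side is $q$. Then $c(N_q)\le\alpha q+q$, and the proof of Lemma 3 applies with $\gamma=\alpha+1$. The proofs of Theorems 6 and 7 use only the conclusion of Theorem 2, the validity of the inequalities, and closure under subsets.

(ii) Apply Theorem 1 with $d=\min_jd_j$ and $h=\max_jd_j$, which is allowed in Section 3.2. Call $j$ free if its host lies in a component of $G-P$ of capability at least $d_j$. Every team continues to meet its own requirement after Step 3.

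A team for a target in $N_q$ must meet $P$, so it meets $Y$ or lies in $Z$. By (3.2), a pure strategy therefore protects at most $|Y|+s(Z)/d\le(1+2\Delta)q$ targets of $N_q$. Lemma 3 gives the first ratio.

For the second, divide the targets into $1+\lfloor\log_2\Delta\rfloor$ classes, within which the requirements differ by a factor of at most 2. Solve each class within a factor of 5 and keep the best solution. □

## 7. Conclusions

Passing from pairs to connected teams of arbitrary size and capability destroys exact tractability, but with a common requirement it costs at most a factor of 3 in coverage. The three components of the method for pairs all have counterparts: blossom inequalities, a separation procedure and a sampling procedure. The algorithms are polynomial, but we have not tested them computationally.

The best factor for $h=d$ lies between 2 and 3, both for polynomial time algorithms and for the inequalities (2.2), and we leave its value open. It is also open whether the dependence on $\Delta$ in Theorem 8 can be removed, and what can be achieved when a team needs several different kinds of capability.

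## Appendix A. Proof of Lemma 1

We add one vertex at a time to a seed while preserving the hypothesis.

Remove from $L$ every index with $s(Q_i)\ge h$, and discard the paths assigned to indices outside $L$. If $L$ is empty, we are done. Otherwise reduce the values of the paths until the inequalities in the hypothesis are equalities. The $g_i$ are then integers, with $g_i>d$ for $i\in L\setminus\{0\}$ and $g_0>0$ if $0\in L$.

*Distinct neighbors.* For any nonempty $L'\subseteq L$, the paths assigned to $L'$ have total value greater than $(|L'|-1)d$. By (F2), they end in at least $|L'|$ different vertices. Hall's theorem thus gives distinct vertices $y_i$, for $i\in L$, that lie outside the seeds and such that $y_i$ is adjacent to $Q_i$.

*A vertex that serves only one seed.* Call a path *direct* if, for some $i$, it ends at $y_i$ and is assigned to $Q_i$. Give each path a unit cost equal to its number of edges, plus one if it is not direct. Among the supplies with the same totals $g_i$, choose one of minimum cost. This is a minimum cost flow problem with integer data.

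We claim that, for some $i\in L$, every path of positive value that contains $y_i$ ends there and is assigned to $Q_i$.

Suppose not. For each $i\in L$ choose a path $\Pi_i$ that contains $y_i$ and violates this condition, and let $\psi(i)\in L$ be the index to which it is assigned. The map $\psi$ has a cycle $C$, possibly of length one. The paths $\Pi_i$ with $i\in C$ are distinct, since $\psi$ is injective on $C$.

For each $i\in C$, take a small value $\varepsilon>0$ from $\Pi_i$, cut it at $y_i$ and assign it to $Q_i$. Every index in $C$ gains $\varepsilon$ and loses $\varepsilon$, so the totals do not change. All the new paths are direct. If $\Pi_i$ continued beyond $y_i$, it has become shorter. If it ended at $y_i$, then $\psi(i)\ne i$ and $y_{\psi(i)}\ne y_i$, so it was not direct before. The cost has therefore decreased, a contradiction.

*Enlarging the seed.* Add the vertex $y_i$ of the claim to $Q_i$, which remains connected. Delete the one-vertex path at $y_i$, whose value is at most $s_{y_i}$. Remove $y_i$ from the end of the other paths that contain it, which then end at neighbors of $Q_i$.

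The result is a supply in which $s(Q_i)+g_i$ has not decreased and the other totals are unchanged. The hypothesis holds again, and the process ends after at most $|V|$ additions. □

## Appendix B. Proof of Lemma 2

We maintain (a), (b) and (c), starting from empty segments, the zero flow and the cut $(\emptyset,\emptyset)$. Each iteration either establishes (d) or increases $|P|+|Y\cup Z|$. There are thus at most $2|V|+1$ iterations.

For the current $P$, form a network with a source $\sigma$, two nodes $v^{\rm in}$ and $v^{\rm out}$ for each precinct, and the following arcs:

- $\sigma\to v^{\rm in}$, of capacity $s_v$;
- $v^{\rm in}\to v^{\rm out}$, of capacity $d$;
- $v^{\rm out}\to x^{\rm in}$, of infinite capacity, whenever $v\notin P$ and $x$ is adjacent to $v$.

An amount $a(v)\ge0$ leaves the network at $v^{\rm out}$. By path decomposition, and after deleting cycles, the flows of this network are the flows of $G$ in which only last vertices belong to $P$. For fixed segments and a fixed cut, conditions (a)–(c) are linear in the arc variables and the $a(v)$.

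Among the flows that satisfy (a)–(c), choose one of maximum total value. Subject to this, minimize its *length*, which is the total flow on the infinite arcs. This takes two linear programs whose data have polynomial size. If (d) holds, stop. Otherwise choose an unfinished $i$ with $a(P_i^+)<d+2h$.

**Case 1: $u_i\in Y\cup Z$.** Suppose that a path of positive value contains $u_i$ and continues beyond it. Cut a small part of its value at $u_i$. Condition (a) is preserved. So is (b), since only $a(P_i^+)$ can increase. The quantity $a(Y\cup Z)$ does not decrease, so by (3.1) the cut stays tight. The total value is unchanged and the length is smaller, a contradiction.

Hence every path that contains $u_i$ ends there, and we add $u_i$ to $P_i$. No path ends at the next vertex of $T_i$, if there is one, because the sets $T_1,\dots,T_q$ are disjoint. Conditions (a)–(c) therefore continue to hold, and $|P|$ has increased.

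**Case 2: $u_i\notin Y\cup Z$.** Let $\mathcal R$ be the set of nodes reachable from $\sigma$ in the residual network, and put

$$B=\{v:v^{\rm out}\notin\mathcal R\}.$$

Augmenting along a residual path to $v^{\rm out}$ increases $a(v)$ and leaves all other values of $a$ unchanged. For $v\in Y\cup Z$ this would contradict (3.1), since the cut is tight. For $v=u_i$, a small augmentation would preserve (a)–(c) and increase the total value. Hence

$$B\supseteq Y\cup Z\cup\{u_i\}\supseteq P.$$

Define $Y'=\{v\in B:v^{\rm in}\in\mathcal R\}$ and $Z'=B\setminus Y'$. Suppose that $z\in Z'$ had a neighbor $x\notin B$. Then $x\notin P$, so the infinite arc $x^{\rm out}\to z^{\rm in}$ exists. Since $x^{\rm out}\in\mathcal R$, this gives $z^{\rm in}\in\mathcal R$, a contradiction. So $(Y',Z')$ is a cut.

All arcs that leave $\mathcal R$ are saturated, and all arcs that enter it carry no flow. The leaving arcs include $v^{\rm in}\to v^{\rm out}$ for $v\in Y'$ and $\sigma\to v^{\rm in}$ for $v\in Z'$. The net flow out of $\mathcal R$ along arcs equals $a(B)$ by conservation. Therefore

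$$a(Y'\cup Z')\ge d|Y'|+s(Z'),$$

and by (3.1) the cut $(Y',Z')$ is tight. We replace $(Y,Z)$ by $(Y',Z')$. Conditions (a)–(c) continue to hold, and $|Y\cup Z|$ has increased. □
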